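# The Sample Complexity of Certifying Temporally Extended Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Temporally extended (TE) metrics compare the states of a Markov decision process by asking whether certain couplings exist. It has been suggested that this makes them easier to estimate from samples than Kantorovich bisimulation metrics. We show that the opposite holds for *certification*, where the reported distances must be valid upper bounds, with high probability, on every MDP. We relax validity by letting couplings fail with a small probability $\eta$. With $n$ states and at least three actions, certifying a TE distance within any constant factor then costs as many samples as learning the model, up to a logarithm. For additive error $\Delta\in[n^{-1/D},1/3]$ on MDPs of covering dimension $D>1$, the cost is $|\mathcal A|n^{2-1/D}/(\Delta\eta^2)$, up to logarithms in both directions. On the same MDPs, at fixed discount and accuracy, the Kantorovich metric can be certified with a number of samples nearly linear in $n$.

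## 1 Introduction

An agent that merges two states is betting that their futures are alike. When safety is at stake, it needs evidence for this bet, and in reinforcement learning the evidence consists of sampled transitions. The usefulness of a behavioural metric therefore depends on how many samples it takes to establish that two states are close.

The standard choice is the bisimulation metric of (Ferns, Panangaden, and Precup 2004), which is built on the Kantorovich distance. Its estimation from samples has been studied by (Ferns et al. 2006), (Calo et al. 2025) and (Tao, Xu, and You 2025). An alternative was proposed by (Amortila et al. 2019), whose *temporally extended metric* is the smallest reward gap within which two coupled states can be held forever. They hypothesized that it should be easier to estimate, because it depends on the existence of couplings and not on their weights. They also observed that it is discontinuous in the transition probabilities, and suggested approximate couplings as a remedy. Approximate couplings with an additive slack appear in the $\varepsilon$-bisimulations of (Desharnais, Laviolette, and Tracol 2008); see also (Desharnais and Sokolova 2025). We know of no earlier sample bounds for TE metrics.

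The closest lower bounds concern a single distribution. Testing whether a distribution on $m$ points is *approximately* uniform takes order $m/\log m$ samples (Valiant and Valiant 2011; Canonne et al. 2022), and we use this result as an ingredient. It leaves open what happens when the points form a few tight clusters and distances may be overestimated. A one-step comparison can then ignore the differences inside each cluster.

We make two contributions. The first is a lower bound showing that a TE comparison cannot ignore those differences. One failed coupling at a fine scale can be reused until it produces the largest possible reward gap. The second is an upper bound, valid for every finite MDP, in terms of the covering number *averaged over all scales below the target accuracy*. The two bounds match up to logarithms in each dimension $D>1$.

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds. Section 5 derives the rates and compares them with those of the bisimulation metric, and Section 6 discusses limitations. The proofs are in the Appendix.

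## 2 Background

We consider MDPs with $n\ge2$ states $\mathcal S$, a finite action set $\mathcal A$, transition distributions $p_a(s)$, and rewards $r(s,a)\in[0,1]$. The base metric is $\rho(s,t)=\max_a|r(s,a)-r(t,a)|$.

For a relation $\mathcal R$, let $\mathcal R(X)=\{y: x\mathcal Ry\text{ for some }x\in X\}$. By Strassen's theorem (Strassen 1965), two distributions $\mu,\nu$ have a coupling with mass at least $1-\eta$ on $\mathcal R$ if and only if

$$\mu(X)\le\nu(\mathcal R(X))+\eta\qquad\text{for all }X\subseteq\mathcal S.\tag{1}$$

**Definition 2.1** (TE metric with slack)**.** A relation $\mathcal R$ is *$\eta$-closed* if (1) holds with $\mu=p_a(s)$ and $\nu=p_a(t)$ whenever $s\mathcal Rt$ and $a\in\mathcal A$. It is *closed* if it is $0$-closed. Let $d^\eta(s,t)$ be the least $\varepsilon$ such that $(s,t)$ belongs to an $\eta$-closed relation on which $\rho\le\varepsilon$.

The TE metric is $d_\tau=d^0$, and $d^\eta\le d_\tau$. It is a pseudometric and dominates the bisimulation metric $d_\sim$ (Amortila et al. 2019, Theorems 4.1 and 5.1). By (1), unions and compositions of closed relations are closed. In particular, $\mathcal U_\varepsilon=\{d_\tau\le\varepsilon\}$ is closed, reflexive and symmetric. We write $\mathcal N(x)$ for the least number of closed $d_\tau$-balls of radius $x$ that cover $\mathcal S$.

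**A simple example: why slack is needed** Let $s$ and $t$ have reward 0. The state $s$ moves to an absorbing state of reward 0. So does $t$, except that with probability $\beta$ it moves to an absorbing state of reward 1. Then $d_\tau(s,t)$ is 0 if $\beta=0$ and 1 otherwise, and no fixed sample size separates these cases. However, $d^\eta(s,t)=0$ for all $\beta\le\eta$.

An *estimator* knows the rewards, adaptively draws independent samples from distributions $p_a(s)$ of its choice, and returns a function $\hat d$ on pairs of states.

**Definition 2.2** (Certification)**.** An estimator is *$\eta$-sound* if, on every MDP, $\hat d\ge d^\eta$ with probability at least $9/10$. It is *$\Delta$-accurate* on a given MDP if $\hat d\le d_\tau+\Delta$ with probability at least $9/10$.

This definition is generous: the estimator must dominate only the relaxed distance, and its accuracy is judged against the exact one. It also covers the liftings of differential privacy (Barthe et al. 2016). Their inequality $\mu(X)\le e^{\alpha}\nu(\mathcal R(X))+\beta$ implies (1) with $\eta=\alpha+\beta$, so an upper bound on the resulting distance is also an upper bound on $d^\eta$.

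## 3 A Lower Bound via Repeated Liftings

Our main result concerns MDPs that are easy to describe at scale $\varepsilon$. Even there, it is expensive to certify that a distance of $\varepsilon$ is less than $k\varepsilon$.

**Theorem 3.1.** There are absolute constants $c,c_0,\eta_0>0$ with the following property. Let $|\mathcal A|\ge3$ and $0<\eta\le\eta_0$. Let $k\ge2$ and $n\ge c_0k$ be integers, and let $0<\varepsilon\le1/k$. There is a family $\mathcal G$ of $n$-state MDPs, with distinguished states $v_0,v_1$, such that:

1. In every member, $d_\tau(v_0,v_1)=\varepsilon$, and $\mathcal N(x)\le1+2k\varepsilon/x$ for all $x\ge\varepsilon$.
2. Suppose an $\eta$-sound estimator returns $\hat d(v_0,v_1)<k\varepsilon$ with probability at least $9/10$ on every member. Then on some member its expected number of samples is at least
$$\frac{c\,|\mathcal A|\,n^2}{k\,\eta^2\log n}.$$

Learning one transition distribution to total variation $\eta$ takes order $n/\eta^2$ samples. For constant $k$, the bound is thus within a logarithm of the cost of learning all $n|\mathcal A|$ of them.

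**The tower** Let $m=\lfloor n/(4k)\rfloor$. Every state has a height, and its reward under every action is $\varepsilon$ times its height. There are three kinds of states:

- *Rim* states $(y,j)$ have height $j$, for $y\in\mathbb Z_m$ and $0\le j\le k$.
- *Spine* states $v_j$ have height $j$, for $1\le j\le k$.
- *Roots* $u_i$ have height 0, for $i\in\mathbb Z_g$, where $g=n-m(k+1)-k$. We set $v_0=u_0$.

Since $m,k\ge2$, we have $g\ge n/2$. Two of the actions are deterministic:

- *Turn* sends $(y,j)$ to $(y+1,j)$ and $u_i$ to $u_{i+1}$. It fixes $v_1,\dots,v_k$.
- *Climb* sends $(0,j)$ to $v_{\min(j+1,k)}$, and every other state of height $j$ to $v_j$.

Each remaining action $a$ is a *probe*:

- From height $j\ge1$, it moves to $v_j$ with probability $\eta$. Otherwise it moves to $(y,j)$ with $y$ uniform.
- From height 0, it moves to $v_1$ with probability $\eta$. Otherwise it moves to $(y,0)$, where $y$ has law $\mu_{i,a}$ at the root $u_i$ and is uniform at rim states.

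The distributions $\mu_{i,a}$ are the only unknowns. Call a distribution on $\mathbb Z_m$ *near* if its total variation distance from uniform is at most $\eta$, and *far* if that distance is at least $3\eta$.

**Lemma 3.2.** Let $0<\eta<1/3$. If every $\mu_{i,a}$ is near, the tower satisfies item 1 of Theorem 3.1. If some $\mu_{i,a}$ is far, then $d^\eta(v_0,v_1)=k\varepsilon$.

A far distribution forces the two coupled states into different columns of the rim. Turning and climbing then raises one of them while the other returns to $v_0$, and the process repeats. A sound estimator must therefore examine the probes of essentially all the roots.

## 4 An Upper Bound via Chaining

The *plug-in estimator* draws $N$ samples from each $p_a(s)$ and returns the function $d^{\eta/2}$ of the empirical MDP. Its accuracy is controlled by the averaged covering number

$$\overline{\mathcal N}(\sigma)=\frac1\sigma\int_0^\sigma\mathcal N(x)\,dx.$$

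**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for $\eta\in(0,1)$, $\Delta>0$ and $J=\lceil\log_2n\rceil$. The plug-in estimator is $\eta$-sound if $N\ge C\eta^{-2}\log(n|\mathcal A|)$. It is $\Delta$-accurate on every MDP for which

$$N\ge C\eta^{-2}\left(\overline{\mathcal N}(\Delta/J)+\log(n|\mathcal A|)\right).$$

The difficulty is that (1) involves exponentially many sets. Rounding states to a net would reduce their number, but rounding does not preserve closedness. We enlarge the relation instead, by composing it with closed relations at many scales.

**Lemma 4.2.** For every MDP and every $\Delta>0$, there is a closed, reflexive, symmetric relation $\mathcal V\subseteq\mathcal U_{\Delta/2}$ such that the family $\{\mathcal V(X):X\subseteq\mathcal S\}$ has VC dimension at most $72\,\overline{\mathcal N}(\Delta/J)$.

The use of dyadic nets follows (Dudley 1967). Splicing paths to bound induced matchings is a familiar device for graph powers; see (Jaffke et al. 2019). Here the scales are interleaved like the marks on a ruler. A path must then either visit many states, or wait long enough to make a detour through a coarse net.

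## 5 Comparing the Sample Costs of the Two Metrics

Say that an MDP has *dimension at most $D$* if $\mathcal N(x)\le(3/x)^D$ for all $0<x\le1$.

### 5.1 The TE Metric

On this class the two preceding bounds meet.

**Theorem 5.1.** Fix $D>1$ and let $n$ be sufficiently large in terms of $D$. Let $|\mathcal A|\ge3$, $0<\eta\le\eta_0$ and $n^{-1/D}\le\Delta\le1/3$. Consider estimators that are $\eta$-sound, and that are $\Delta$-accurate on every $n$-state MDP of dimension at most $D$. Their optimal worst-case expected sample size $Q$ on this class satisfies

$$\frac{c'}{\log n}\cdot\frac{|\mathcal A|\,n^{2-1/D}}{\Delta\eta^2}\ \le\ Q\ \le\ C_D\log(n|\mathcal A|)\cdot\frac{|\mathcal A|\,n^{2-1/D}}{\Delta\eta^2},$$

where $c'>0$ is absolute and $C_D$ depends only on $D$.

Thus the worst-case cost *per state* grows polynomially with the number of states, even when the dimension and the accuracy are fixed.

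### 5.2 The Bisimulation Metric

The bisimulation metric shows no such growth. The next statement is a routine perturbation bound, in the spirit of (Ferns et al. 2006) and (Tao, Xu, and You 2025). We include it to compare the two metrics under the same certification requirement.

**Proposition 5.2.** Let $\gamma<1$, $0<\Delta\le1$ and $\xi=(1-\gamma)\Delta/6$. Let $\hat d_\sim$ be the bisimulation metric of the empirical MDP. For an absolute constant $C$, each of the following holds on every MDP with probability at least $9/10$:

1. If $N\ge C\xi^{-2}\log(n|\mathcal A|)$, then $\hat d_\sim\ge d_\sim-\Delta$.
2. If $N\ge C\xi^{-2}(\mathcal N(\xi)+\log(n|\mathcal A|))$, then $\hat d_\sim\le d_\sim+\Delta$.

Hence $\hat d_\sim+\Delta$ certifies $d_\sim$ to accuracy $2\Delta$. For fixed $\gamma$, $\Delta$ and $D$, this takes $\mathcal O(n|\mathcal A|\log(n|\mathcal A|))$ samples. In dimension two, for instance, the exponent of $n$ is $1$ for the bisimulation metric and $3/2$ for the TE metric.

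## 6 Discussion

We have determined, up to logarithms, the worst-case cost of certifying TE metrics in each dimension $D>1$. Approximate couplings make certification possible, but it remains polynomially more expensive than for the bisimulation metric at a fixed discount. The reason is that small discrepancies accumulate without discounting, so structure far below the target accuracy must be checked.

Three limitations remain. First, the lower bound uses soundness on MDPs that need not belong to the low-dimensional class, although each differs from a member in only one transition distribution. This is appropriate when the dimension is not known in advance, but we make no claim about estimators that are promised a dimension bound. Second, our bounds match over classes of MDPs, and we have not shown that $\overline{\mathcal N}$ is necessary for each individual MDP. Third, we have not closed the logarithmic gap.

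## References

Amortila, P.; Bellemare, M. G.; Panangaden, P.; and Precup, D. 2019. Temporally extended metrics for Markov decision processes. In *AAAI Workshop on Artificial Intelligence Safety*.

Barthe, G.; Fong, N.; Gaboardi, M.; Grégoire, B.; Hsu, J.; and Strub, P.-Y. 2016. Advanced probabilistic couplings for differential privacy. In *ACM CCS*, 55–67.

Calo, S.; Jonsson, A.; Neu, G.; Schwartz, L.; and Segovia-Aguas, J. 2025. Distances for Markov chains from sample streams. arXiv:2505.18005.

Canonne, C. L.; Jain, A.; Kamath, G.; and Li, J. 2022. The price of tolerance in distribution testing. In *COLT*. arXiv:2106.13414.

Desharnais, J.; Laviolette, F.; and Tracol, M. 2008. Approximate analysis of probabilistic processes: Logic, simulation and games. In *QEST*.

Desharnais, J., and Sokolova, A. 2025. $\varepsilon$-Distance via Lévy-Prokhorov lifting. arXiv:2507.10732.

Dudley, R. M. 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1:290–330.

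Ferns, N.; Castro, P. S.; Precup, D.; and Panangaden, P. 2006. Methods for computing state similarity in Markov decision processes. In *UAI*.

Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for finite Markov decision processes. In *UAI*, 162–169.

Jaffke, L.; Kwon, O.; Strømme, T. J. F.; and Telle, J. A. 2019. Mim-width III. Graph powers and generalized distance domination problems. *Theoretical Computer Science* 796.

Li, Y.; Long, P. M.; and Srinivasan, A. 2001. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* 62:516–527.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36:423–439.

Tao, Z.; Xu, W.; and You, X. 2025. A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications. arXiv:2509.18714.

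Valiant, G., and Valiant, P. 2011. The power of linear estimators. In *FOCS*.

# A Proofs

We use two published results.

**Tolerant testing** (Canonne et al. 2022, Theorem 1.1 and Corollary 3.2, with $\ell_1$ radii $2\eta$ and $6\eta$). There are absolute constants $c_1>0$, $m_0\ge2$ and $0<\eta_0\le1/6$ such that the following holds for $m\ge m_0$ and $0<\eta\le\eta_0$. A test that accepts each near distribution and rejects each far distribution, with probability at least $4/5$, needs at least $c_1m/(\eta^2\log m)$ samples.

**Uniform convergence** (Li, Long, and Srinivasan 2001). For a family of sets of VC dimension $b$, a sample of size $\mathcal O(\xi^{-2}(b+\log(1/\delta)))$ estimates all their probabilities within $\xi$, with probability at least $1-\delta$.

**Lemma A.1** (Lemma 3.2)**.** If all $\mu_{i,a}$ are near, then $d_\tau(v_0,v_1)=\varepsilon$ and $\mathcal N(x)\le1+2k\varepsilon/x$ for $x\ge\varepsilon$. If one is far, then $d^\eta(v_0,v_1)=k\varepsilon$.

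*Proof.* Suppose first that all are near. Let $\mathcal R$ be the symmetric relation consisting of:

- (a) all pairs of equal height;
- (b) the pairs $\{(y,j),(y,j+1)\}$ and $\{v_j,v_{j+1}\}$, for $0\le j<k$;
- (c) the pairs $\{s,v_1\}$ with $s$ of height 0.

We check that $\mathcal R$ is closed. Turning preserves $\mathcal R$; in particular it sends $\{v_0,v_1\}$ to a pair of type (c). Climbing sends every pair of $\mathcal R$ to a pair $\{v_i,v_j\}$ with $|i-j|\le1$, which lies in $\mathcal R$.

Under a probe, two states of equal height can be coupled to land at equal heights. States of heights $j\ge1$ and $j+1$ can be coupled to land in a pair of type (b).

It remains to probe states of heights 0 and 1. Let $\mu$ be the law of $y$ used by the lower state, and let $\beta=(1-\eta)\,\mathrm{TV}(\mu,\mathrm{uniform})\le\eta$. Put mass $(1-\eta)\min(\mu(y),1/m)$ on each pair $((y,0),(y,1))$. This leaves rim mass $\beta$ on each side. Each side also has mass $\eta$ at $v_1$. Match the remaining rim mass of each side with $v_1$ on the other side, and put mass $\eta-\beta$ on $(v_1,v_1)$. All pairs used lie in $\mathcal R$.

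Thus $\mathcal R$ is closed, and $d_\tau\le\varepsilon$ on $\mathcal R$. Since $\rho(v_0,v_1)=\varepsilon$, we get $d_\tau(v_0,v_1)=\varepsilon$. For $x\ge\varepsilon$, let $q=\lfloor x/\varepsilon\rfloor\ge x/(2\varepsilon)$. Every state is within $\varepsilon+(q-1)\varepsilon\le x$ of one of $v_0,v_q,v_{2q},\dots$. Hence $\mathcal N(x)\le1+k/q\le1+2k\varepsilon/x$.

Now suppose that $\mu_{i,a}$ is far. Let $\mathcal R$ be any $\eta$-closed relation containing $(v_0,v_j)$, where $1\le j<k$. Since $\eta<1$, deterministic actions preserve $\mathcal R$. Turning therefore gives $(u_i,v_j)\in\mathcal R$.

Let $X=\{(y,0):\mu_{i,a}(y)>1/m\}$. If $\mathcal R$ contained no pair $((y,0),(y',j))$ with $y\ne y'$, we would have

$$p_a(u_i)(X)\ge(1-\eta)\left(\frac{|X|}m+3\eta\right),\qquad p_a(v_j)(\mathcal R(X))\le(1-\eta)\frac{|X|}m+\eta.$$

The difference is at least $3\eta(1-\eta)-\eta>\eta$, contradicting (1). So such a pair exists. Turn it until the upper state is $(0,j)$. The lower state is then in a nonzero column, so climbing gives $(v_0,v_{j+1})\in\mathcal R$.

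By induction, every $\eta$-closed relation containing $(v_0,v_1)$ contains $(v_0,v_k)$. This pair has the maximal reward gap $k\varepsilon$. □

**Theorem A.2** (Theorem 3.1)**.** The towers in which every $\mu_{i,a}$ is near form a family $\mathcal G$ with the stated properties.

*Proof.* Take $c_0=4m_0$, so that $m\ge m_0$. Item 1 follows from Lemma A.1.

Call each root–probe pair $(i,a)$ a *slot*. There are $B=g(|\mathcal A|-2)\ge n|\mathcal A|/6$ slots. Let $T$ be the largest integer strictly below $c_1m/(\eta^2\log m)$. Suppose that an estimator as in item 2 uses at most $B(T+1)/10$ samples in expectation on every member of $\mathcal G$. We will construct a tolerant test with $T$ samples.

Fix a finitely supported prior $\pi$ on near distributions. Given $T$ samples from an unknown $\mu$, place $\mu$ in a uniformly random slot and fill the other slots independently from $\pi$. Simulate the estimator on this tower. Accept if it returns $\hat d(v_0,v_1)<k\varepsilon$ after requesting at most $T$ samples from the chosen slot, and reject otherwise. Each such request consumes at most one sample of $\mu$.

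If $\mu$ is far, then Lemma A.1 and soundness show that we accept with probability at most $1/10$.

If $\mu$ is drawn from $\pi$, the tower belongs to $\mathcal G$ and its slots are independent and identically distributed. The chosen slot is therefore independent of the tower and of the estimator's untruncated run. It receives at most $(T+1)/10$ requests in expectation, so it receives more than $T$ with probability at most $1/10$. Hence we reject with probability at most $1/5$, averaged over $\pi$.

To remove the prior, identify a randomized $T$-sample test with its vector of acceptance probabilities in $[0,1]^{m^T}$. The tests that accept each far distribution with probability at most $1/5$ form a compact convex set. The average rejection probability is affine in both the test and the prior. For each $\pi$, we have found a test in this set whose average rejection probability is at most $1/5$. By the minimax theorem, a single test in the set rejects each near distribution with probability at most $1/5$. This contradicts the tolerant testing bound.

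Some member of $\mathcal G$ thus requires more than $B(T+1)/10$ samples in expectation. Since $n/(8k)\le m\le n$, item 2 follows. □

**Lemma A.3** (Lemma 4.2)**.** There is a closed, reflexive, symmetric $\mathcal V\subseteq\mathcal U_{\Delta/2}$ whose images have VC dimension at most $72\,\overline{\mathcal N}(\Delta/J)$.

*Proof.* Let $\sigma=\Delta/J$ and $L=2^J-1$, and put $\varepsilon_j=\sigma2^{j-J}$ for $0\le j<J$. For $1\le t\le L$, let $\mathcal R_t=\mathcal U_{\varepsilon_j}$, where $2^j$ is the largest power of two dividing $t$. A *path* is a sequence $z_0,\dots,z_L$ with $z_{t-1}\mathcal R_tz_t$ for all $t$. Let $\mathcal V$ relate the two ends of each path.

The relation $\mathcal V$ is a composition of closed reflexive relations, so it is closed and reflexive. It is symmetric because $\mathcal R_t=\mathcal R_{2^J-t}$. Scale $j$ occurs $2^{J-j-1}$ times, so the radii sum to $J\sigma/2=\Delta/2$. Hence $\mathcal V\subseteq\mathcal U_{\Delta/2}$.

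*1. A shattered set gives disjoint regions.* Suppose $y_1,\dots,y_b$ are shattered. Each singleton is cut out by some $\mathcal V(X)$, so there are states $x_i$ with $x_i\mathcal Vy_{i'}$ if and only if $i=i'$. Call a path from $x_i$ to $y_i$ an *$i$-path*, and let $Z_i$ be the set of states visited by $i$-paths.

The sets $Z_i$ are disjoint. Indeed, suppose $z$ occurs at time $t$ on an $i$-path and at time $t'\ge t$ on an $i'$-path. Follow the first path to $z$, wait there until time $t'$, and continue along the second. This gives $x_i\mathcal Vy_{i'}$, so $i=i'$.

*2. Weights.* Let $P_j$ be the set of centres of a minimum $\varepsilon_j$-cover, and set

$$w(z)=1+\sum_{j:\,z\in P_j}2^j.$$

Since $\mathcal N$ is nonincreasing, $\varepsilon_j\mathcal N(\varepsilon_j)\le2\int_{\varepsilon_j/2}^{\varepsilon_j}\mathcal N(x)\,dx$. Using $n\le2^J$ and $\overline{\mathcal N}\ge1$, we obtain

$$\sum_zw(z)=n+\frac{2^J}\sigma\sum_j\varepsilon_j\mathcal N(\varepsilon_j)\le3\cdot2^J\,\overline{\mathcal N}(\sigma).\tag{2}$$

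It now suffices to show that each $Z_i$ has weight at least $2^J/24$.

*3. Waiting allows a detour.* Fix $i$. For $z\in Z_i$, let $I(z)$ be the integer interval from the earliest to the latest time at which an $i$-path visits $z$. These intervals cover $\{0,\dots,L\}$. By the splicing in step 1, some $i$-path stays at $z$ throughout $I(z)$.

Suppose $|I(z)|>2$, and choose $j\ge0$ with $2^{j+1}<|I(z)|\le2^{j+2}$. Then $j<J$. Apart from its first point, $I(z)$ contains two multiples $t_1<t_2$ of $2^j$. Both $\mathcal R_{t_1}$ and $\mathcal R_{t_2}$ contain $\mathcal U_{\varepsilon_j}$. The path can therefore move at time $t_1$ to a centre $z'\in P_j$ within $\varepsilon_j$ of $z$, and return at time $t_2$. Consequently,

$$z'\in Z_i,\qquad I(z')\cap I(z)\ne\emptyset,\qquad w(z')\ge|I(z)|/4.\tag{3}$$

*4. Each region has large weight.* Call $z\in Z_i$ *heavy* if $|I(z)|\le8w(z)$. If $z$ is not heavy, then $|I(z)|>8$ and (3) applies. If the resulting $z'$ is not heavy either, then $|I(z')|>8w(z')\ge2|I(z)|$.

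Iterating (3) must therefore end at a heavy state $z^*$. The lengths of the preceding intervals at least double at each step, and the last is at most $4w(z^*)$. They thus sum to at most $8w(z^*)$. Consecutive intervals meet, so every point of $I(z)$ is within $8w(z^*)$ of $I(z^*)$.

Extend the interval of each heavy state $z^*$ by $8w(z^*)$ on both sides. The extended interval has at most $24w(z^*)$ points, and together these intervals cover all $2^J$ times. Hence $Z_i$ has weight at least $2^J/24$. By disjointness and (2), $b\le72\,\overline{\mathcal N}(\sigma)$. □

**Theorem A.4** (Theorem 4.1)**.** At the stated sample sizes, the plug-in estimator is $\eta$-sound and $\Delta$-accurate.

*Proof.* Write $\hat p$ for the empirical transitions.

*Soundness.* For each value $\varepsilon$ of $\rho$, run the following procedure in the true MDP. Start with $\mathcal R=\{\rho\le\varepsilon\}$. While some $(s,t)\in\mathcal R$ violates (1) for an action $a$ and a set $X$, record $(s,t,a,X,Y)$ with $Y=\mathcal R(X)$, and delete $(s,t)$. The final relation is $\eta$-closed.

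There are at most $n^4$ records in total, and they do not depend on the samples. By Hoeffding's inequality, all recorded probabilities $p_a(s)(X)$ and $p_a(t)(Y)$ are estimated within $\eta/4$, with probability at least $1-4n^4e^{-N\eta^2/8}\ge9/10$.

On this event, let $\hat{\mathcal R}\subseteq\{\rho\le\varepsilon\}$ be $(\eta/2)$-closed in the empirical MDP. Suppose it contains a deleted pair, and consider the record of the first such pair. Just before that deletion, $\hat{\mathcal R}\subseteq\mathcal R$, so $\hat{\mathcal R}(X)\subseteq Y$. But $\hat p_a(s)(X)>\hat p_a(t)(Y)+\eta/2$, a contradiction. So $\hat{\mathcal R}$ lies in the final relation, which gives $\hat d\ge d^\eta$.

*Accuracy.* Take $\mathcal V$ from Lemma A.3. By uniform convergence and a union bound, with probability at least $9/10$, every $\hat p_a(s)$ is within $\eta/4$ of $p_a(s)$ on all sets $\mathcal V(X)$ and their complements.

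Fix $\varepsilon\ge0$ and let $\mathcal W=\mathcal V\circ\mathcal U_\varepsilon\circ\mathcal V$. This relation is closed and symmetric, and $\mathcal U_\varepsilon\subseteq\mathcal W\subseteq\{\rho\le\varepsilon+\Delta\}$. For $X\subseteq\mathcal S$, put

$$Y=\mathcal W(X),\qquad X^*=\mathcal S\setminus\mathcal W(\mathcal S\setminus Y).$$

By symmetry, $X\subseteq X^*$ and $\mathcal W(X^*)\subseteq Y$. Both $Y$ and the complement of $X^*$ are images under $\mathcal V$. For $s\mathcal Wt$ and any $a$, we therefore have

$$\hat p_a(s)(X)\le p_a(s)(X^*)+\frac\eta4\le p_a(t)(Y)+\frac\eta4\le\hat p_a(t)(Y)+\frac\eta2.$$

Thus $\mathcal W$ is $(\eta/2)$-closed in the empirical MDP. Taking $\varepsilon=d_\tau(s,t)$ gives $\hat d(s,t)\le d_\tau(s,t)+\Delta$ for every pair. □

**Theorem A.5** (Theorem 5.1)**.** In dimension $D>1$ and the stated parameter range, $Q$ equals $|\mathcal A|n^{2-1/D}/(\Delta\eta^2)$ up to the stated factors.

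*Proof.* For the lower bound, take $\varepsilon=n^{-1/D}$ and $k=\lfloor\Delta/\varepsilon\rfloor+2$. Then

$$\Delta+\varepsilon<k\varepsilon\le3\Delta\le1.$$

In particular $k\le n^{1/D}$, so $n\ge c_0k$ for large $n$, and Theorem 3.1 applies.

Every member of $\mathcal G$ has dimension at most $D$. For $\varepsilon\le x\le1$ we have $\mathcal N(x)\le1+2/x\le3/x$, and for $x<\varepsilon$ we have $\mathcal N(x)\le n\le x^{-D}$. A $\Delta$-accurate output satisfies $\hat d(v_0,v_1)\le\varepsilon+\Delta<k\varepsilon$. The bound now follows from $k\le3\Delta n^{1/D}$.

For the upper bound, splitting the integral at $x=3n^{-1/D}$ gives

$$\int_0^{\Delta/J}\mathcal N(x)\,dx\le\int_0^\infty\min\{n,(3/x)^D\}\,dx=\frac{3D}{D-1}\,n^{1-1/D}.$$

Apply Theorem 4.1 and multiply $N$ by $n|\mathcal A|$. □

**Proposition A.6** (Proposition 5.2)**.** At the respective sample sizes, $\hat d_\sim\ge d_\sim-\Delta$ and $\hat d_\sim\le d_\sim+\Delta$, each with probability at least $9/10$.

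*Proof.* Let $K(d)(\mu,\nu)$ be the least expected value of $d$ over couplings of $\mu$ and $\nu$. The pseudometric $d_\sim\le1$ is the fixed point of

$$F(d)(s,t)=\max_a\{(1-\gamma)|r(s,a)-r(t,a)|+\gamma K(d)(p_a(s),p_a(t))\}.$$

The empirical operator $\hat F$ is monotone and satisfies $\hat F(d+\beta)=\hat F(d)+\gamma\beta$ for constants $\beta$. Its iterates converge to $\hat d_\sim$. A one-sided bound $\beta\ge0$ on $\pm(\hat F(d_\sim)-d_\sim)$ therefore gives the bound $\beta/(1-\gamma)$ on $\pm(\hat d_\sim-d_\sim)$.

For item 1, fix an optimal Kantorovich dual function for each $(s,t,a)$. It is 1-Lipschitz for $d_\sim$ and can be taken with values in $[0,1]$. By Hoeffding's inequality, with probability at least $9/10$, the means of all these functions under the corresponding $p_a(s)$ and $p_a(t)$ are estimated within $\xi$. Duality then gives $\hat F(d_\sim)\ge d_\sim-2\xi$.

For item 2, send each state to a nearest centre of a minimum $\xi$-cover. Since $d_\sim\le d_\tau$, this moves states by at most $\xi$ in $d_\sim$. By uniform convergence over unions of cells, with probability at least $9/10$, the images of every $p_a(s)$ and $\hat p_a(s)$ are within $\xi$ in total variation. Hence $K(d_\sim)(p_a(s),\hat p_a(s))\le3\xi$, and the triangle inequality gives $\hat F(d_\sim)\le d_\sim+6\xi$.

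Both claims follow because $6\xi/(1-\gamma)=\Delta$. □
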